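\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{maincorollary}[maintheorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\lcp}{\operatorname{lcp}}
\newcommand{\LD}{\operatorname{LD}}
\newcommand{\ls}{\log^\star}

\title{A Tight Form of the General\\ `Private Learning Implies Online Learning' Theorem}
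\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fioravanti, Hanneke, Moran, Schefler and Tsubari proved that an $(\eps,\delta)$-differentially private PAC learner for a class of Littlestone dimension $d$ needs $\Omega(\ls d)$ examples, even if the concepts are partial and the label space is infinite. We determine the optimal form of this theorem. Under the same hypotheses, every such class requires
\[
\Omega\Bigl(\min\Bigl\{d,\ \log\tfrac1\delta\cdot\max\bigl\{1,\ \ls d-\ls\tfrac1\delta\bigr\}\Bigr\}\Bigr)
\]
examples, and thresholds of Littlestone dimension $d$ can be learned with this many, up to a constant factor. Our lower and upper bounds also agree in their dependence on $\eps$, the error and the confidence.

The lower bound comes from a direct reduction from the interior point problem, with no Ramsey theory. The upper bound comes from a new interior point algorithm, which never errs and saves a factor of $\log(1/\delta)$ over that of Cohen, Lyu, Nelson, Sarl\'os and Stemmer.
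\end{abstract}

\section{Introduction}

\paragraph{Private Learning and Online Learning.}
A differentially private PAC learner \cite{DMNS06,KLNRS11} has to generalize from its sample while depending very little on any one example. An online learner has to predict the labels of an adversarial sequence with few mistakes. For total binary classes the two tasks are feasible in exactly the same cases \cite{ALMM19,BLM20}, namely when the Littlestone dimension \cite{Lit88} is finite.

One direction of this equivalence holds for all classification problems. Fioravanti, Hanneke, Moran, Schefler and Tsubari \cite{FHMST24} developed a Ramsey theory for trees and used it to prove the following.
\begin{quote}
\emph{Take any class, partial or total and over any label space, whose Littlestone dimension is at least $d$. If it has a $(10^{-4},10^{-4})$-accurate learner on $m$ examples that is $(10^{-3},\delta)$-differentially private with $\delta\le 10^{-3}m^{-2}$, then $m=\Omega(\ls d)$.}
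\end{quote}
The other direction was recently shown to fail, both for partial classes and for infinite label spaces \cite{Sep26}.

\paragraph{The Quantitative Question.}
What remains is to find how many examples a Littlestone tree of depth $d$ really costs. The bound above does not improve as $\delta$ decreases, although at $\delta=0$ the cost for total binary classes is $\Omega(d)$ \cite{FX15}. It is not tight for polynomially small $\delta$ either: for total binary classes and $\delta=m^{-2}$, Dharangutte and Sanyal \cite{DSb} recently raised it to $\Omega(\ls d\cdot\log\ls d)$.

\paragraph{Thresholds and Interior Points.}
Any lower bound in terms of $d$ must in particular hold for thresholds on $2^d$ points. Private learners for thresholds are built from algorithms for the \emph{interior point problem}, which asks for any point between the smallest and the largest input. A sequence of works \cite{BNS13,BNSV15,KLMNS20,CLNSS23} reduced the number of examples needed for error $\alpha$ and confidence $1-\beta$ to
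\begin{equation}\label{eq:old}
O\Bigl(\frac{\ls d}{\alpha\eps}\cdot\log^2\frac{\ls d}{\beta\delta}\Bigr).
\end{equation}
This is nearly linear in $\ls d$. However, it does not match the lower bounds even at $\delta=m^{-2}$, and the gap widens when $\delta$ is negligible.

\paragraph{Our Contribution.}
We close the gap from both sides. First, we show that for every class, and for improper learners, the costs $\ls d$ and $\log(1/\delta)$ multiply. Second, we give an interior point algorithm which achieves this product. Together, the two results give the best possible bound in the theorem of \cite{FHMST24}, up to a universal constant, for every $\delta$ which that theorem allows.

\paragraph{Organization.}
We state the results and compare them with earlier work in Sections~\ref{sec:results} and~\ref{sec:related}. Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim} fixes definitions. The lower bound is proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.

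\subsection{Main Results}\label{sec:results}

Throughout the paper, logarithms are to base $2$, $d\ge2$ is an integer, and
\[
0<\alpha,\beta\le\tfrac18,\qquad 0<\eps\le1,\qquad 0\le\delta\le\tfrac\eps2 .
\]
We write
\[
\rho=\frac\eps\delta,\qquad \lambda=\log\rho,\qquad K=\max\{1,\ \ls d-\ls\lambda\},
\]
with $\rho=\lambda=\infty$ and $K=1$ if $\delta=0$. Up to an additive constant, $K$ is the number of logarithms needed to bring $d$ down to $\lambda$. Our bounds are expressed through
\[
\mathsf F=\frac1{\alpha\eps}\min\Bigl\{d+\log\frac1\beta,\ \ K\log\Bigl(1+\frac{\eps}{K\delta}\Bigr)\Bigr\}+\frac1\alpha\log\frac1\beta .
\]
In the usual range $\delta\le\eps/K^2$, the second term in the minimum is $\Theta(K\log(\eps/\delta))$. Asymptotic notation hides only universal constants, unless a subscript indicates otherwise.

\subsubsection{A Lower Bound for Every Class}

\begin{maintheorem}[Lower bound]\label{thm:lower}
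Let $\cH$ be a partial or total concept class over any label space, with $\LD(\cH)\ge d$. Every $(\eps,\delta)$-differentially private $(\alpha,\beta)$-accurate learner for $\cH$, proper or not, uses $\Omega(\mathsf F)$ examples.
\end{maintheorem}

The proof is in Section~\ref{sec:lower}. The theorem assumes no relation between $\delta$ and the sample size. For example, letting $d\to\infty$ shows that a class of infinite Littlestone dimension needs $\Omega(1/(\alpha\delta))$ examples.

\subsubsection{Matching Upper Bounds}

Write $[N]=\{0,\dots,N-1\}$.

\begin{maintheorem}[Interior points]\label{thm:ip}
For $\delta>0$, there is an $(\eps,\delta)$-differentially private algorithm that takes
\[
n=O\Bigl(\frac K\eps\log\frac{K\eps}\delta\Bigr)
\]
points of $[2^d]$ and returns an interior point with probability one.
\end{maintheorem}

Let $\cT_d$ be the class of thresholds $h_u(x)=\one[x\le u]$, where $u,x\in[2^d]$. Binary search gives a shattered tree of depth $d$, and $|\cT_d|=2^d$. Hence $\LD(\cT_d)=d$.

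\begin{maintheorem}[Tightness]\label{thm:upper}
Suppose that $\delta\le\eps/K^2$ or $\delta\ge\eps/K$. Then $\cT_d$ has a proper $(\eps,\delta)$-differentially private $(\alpha,\beta)$-accurate learner that uses $O(\mathsf F)$ examples. For the remaining values of $\delta$, it has one that uses $O(\mathsf F\log K)$ examples.
\end{maintheorem}

Both theorems are proved in Section~\ref{sec:upper}. In the two stated ranges, the private sample complexity of thresholds is therefore $\Theta(\mathsf F)$, jointly in all five parameters. Moreover, up to a constant factor, thresholds are the easiest class of their Littlestone dimension, even among partial classes and classes with infinitely many labels.

In the setting of \cite{FHMST24}, the results read as follows.

\begin{maincorollary}\label{cor:main}
Fix $\alpha=\beta=10^{-4}$ and $\eps=10^{-3}$. If a class with $\LD(\cH)\ge d$ has an $(\alpha,\beta)$-accurate $(\eps,\delta)$-differentially private learner on $m$ examples, where $\delta\le10^{-3}m^{-2}$, then
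\[
m=\Omega(\min\{d,K\lambda\}),
\]
and $\cT_d$ can be learned with the same $\alpha,\beta,\eps,\delta$ from $O(\min\{d,K\lambda\})$ examples. In particular, as $d\to\infty$, the smallest sample complexity of a class of Littlestone dimension $d$ is
\begin{enumerate}
\item[(i)] $\Theta(\ls d\cdot\log\ls d)$, if $\delta(m)=10^{-3}m^{-2}$;
\item[(ii)] $\Theta_p\bigl((\ls d)^p\bigr)$, if $\delta(m)=10^{-3}m^{-2}\,2^{-m^{1-1/p}}$ for a fixed $p>1$.
\end{enumerate}
\end{maincorollary}

\begin{remark}[The Remaining Range]
For $\eps/K^2<\delta<\eps/K$ our bounds can differ by a factor of order $\log K$, and we do not determine the sample complexity there. As Corollary~\ref{cor:main} shows, this does not affect the setting of \cite{FHMST24}.
\end{remark}

\subsection{Additional Related Work}\label{sec:related}

\paragraph{Lower Bounds.}
The bound $\Omega(\ls N)$ for the interior point problem on $[N]$, and for proper learning of thresholds, is due to Bun, Nissim, Stemmer and Vadhan \cite{BNSV15}. Alon, Livni, Malliaris and Moran \cite{ALMM19} treated improper learners and all total binary classes. Jung, Kim and Tewari \cite{JKT20} treated finite label spaces.

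The closest lower bounds to ours are those of Dharangutte and Sanyal, which are stated for total binary classes. In \cite{DSa} they extend the $\Omega(\ls d)$ bound to $\delta\le c/m$ and obtain the factor $1/(\alpha\eps)$. In \cite{DSb} they characterize the sample complexity at $\delta=m^{-2}$ by a parameter called the stable radius, and deduce the lower bound in Corollary~\ref{cor:main}(i) for total binary classes. What is new in item (i) is thus the generality and the matching upper bound. They also give a lower bound for smaller $\delta$, in terms of their stability parameters \cite[Theorem 6]{DSb}. In terms of $d$, the bound they state is $\Omega(\ls d\cdot\log\ls d)$, which item (ii) exceeds by an arbitrary power of $\ls d$.

When $K$ is bounded, Theorem~\ref{thm:lower} is a packing bound of a known kind \cite{FX15,BNS19}. We prove that case too, so that it is available for general classes.

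\paragraph{Upper Bounds.}
The bound \eqref{eq:old} is due to Cohen, Lyu, Nelson, Sarl\'os and Stemmer \cite{CLNSS23}, who refined the TreeLog algorithm of Kaplan, Ligett, Mansour, Naor and Stemmer \cite{KLMNS20}. Section~\ref{sec:overview} says which parts of these algorithms we keep.

Our subject is the easiest class of a given Littlestone dimension. The hardest total binary class costs $\Theta(d\log d)$ examples at polynomially small $\delta$, by the upper bound of Moran and Yan \cite{MY26} and the lower bound of Stemmer and Tsfadia \cite{ST26}.

\section{Proof Overview and Technical Highlights}\label{sec:overview}

\subsection{The Lower Bound}

\paragraph{Step 1: From Learners to Interior Points.}
We start from an idea of \cite{FHMST24}. Encode the inputs of an interior point problem as depths along a random branch of a shattered tree, run the learner, and report the deepest long stretch of the branch that its hypothesis predicts well. No such stretch is likely to occur below the deepest input, since the learner has no information about that part of the branch.

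The difficulty is to ensure that some stretch within the range of the inputs is predicted well, and this is where \cite{FHMST24} use Ramsey theory. We instead encode each input by a whole \emph{block} of consecutive depths, and draw the learner's examples uniformly from the chosen blocks. The PAC guarantee then says directly that one of these blocks is predicted well.

\paragraph{Step 2: Few Inputs, Each with Many Examples.}
The accuracy of this reduction does not rely on privacy. We can therefore use only $k\approx K$ inputs, each of which controls about $\alpha m/k$ examples. The resulting algorithm is only very weakly private: one input may change probabilities by a factor $\Lambda=e^{O(\alpha\eps m/k)}$ and an additive term $(\Lambda-1)\delta/\eps$.

The induction of \cite{BNSV15} tolerates any factor $\Lambda$, at the price of a larger base for the tower, as long as the additive term is well below $1/k$. This forces $\Lambda-1=\Omega(\eps/(k\delta))$, which is the desired bound. This step is their argument combined with group privacy. It is Step~1 that makes it apply to improper learners of arbitrary classes.

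\subsection{The Algorithm}

As in \cite{BNSV15,KLMNS20,CLNSS23}, we view the inputs as $\ell$-bit strings, replace them by lengths of common prefixes, and recurse on the domain $\{0,\dots,\ell\}$. An interior point of the lengths identifies a popular prefix. One of the two endpoints of the corresponding interval is then an interior point of the strings, and a slice of extreme inputs is set aside to decide which one. As in \cite{CLNSS23}, we stop early if some prefix splits the data into two large parts. We make three changes.

\paragraph{Sliding Windows.}
We sort the strings and record the length of the common prefix of every $4t+1$ consecutive ones, where $t\approx\log(K\rho)$. This loses only $4t$ points. Inserting one string changes the multiset of recorded lengths by exactly one insertion, although it changes many windows.

\paragraph{A Gap Between the Slice and the Cut.}
One inserted point can displace a point in the slice of every level. Cohen et al.\ stop this cascade by giving the slices random sizes, which lets two neighboring executions synchronize. Each attempt to synchronize has a privacy cost and succeeds with constant probability, so their analysis pays for $O(\log(1/\delta))$ attempts. This is the second logarithm in \eqref{eq:old}.

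We read a slice of \emph{fixed} size, and discard a \emph{random} and larger number of points. If the inserted point is not in the part that is read, nothing needs to be paid. If it is, then discarding one more point makes the two executions identical from there on. A single attempt is thus enough.

\paragraph{One Selection.}
A single run of the exponential mechanism \cite{MT07} chooses both the level at which to stop and the point found there. We restrict it to candidates of positive score, as in the choosing mechanism \cite{BNS13,BNSV15}. Each of these candidates leads to a correct answer, so the algorithm never fails.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning}

\paragraph{PAC Learning.}
A (partial) concept class is a set $\cH$ of functions $\cX\to\cY\cup\{\star\}$, where $\star\notin\cY$ stands for an undefined value. For a distribution $\cD$ on $\cX\times\cY$, put $\err_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. We call $\cD$ realizable if $\inf_{h\in\cH}\err_\cD(h)=0$. A randomized map $\cA:(\cX\times\cY)^m\to\cY^\cX$ is an \emph{$(\alpha,\beta)$-accurate learner} for $\cH$ if
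\[
\Pr_{S\sim\cD^m}[\err_\cD(\cA(S))>\alpha]\le\beta
\]
for all realizable $\cD$. It is \emph{proper} if its output always lies in $\cH$.

\paragraph{Littlestone Dimension.}
Consider a complete binary tree in which each internal vertex carries an instance from $\cX$, and the two edges leaving it carry distinct labels from $\cY$. Each edge then determines an example. The tree is \emph{shattered} if, for every branch, some $h\in\cH$ agrees with all the examples on that branch. The Littlestone dimension $\LD(\cH)$ is the supremum of the depths of shattered trees.

\paragraph{Differential Privacy.}
Two distributions $P,Q$ are \emph{$(a,\eta)$-close} if $P(O)\le aQ(O)+\eta$ and $Q(O)\le aP(O)+\eta$ for all events $O$. An algorithm is \emph{$(\eps,\delta)$-differentially private} if its output distributions are $(e^\eps,\delta)$-close on any two inputs that differ in one position. Iterating the definition gives \emph{group privacy}: if $S$ and $S'$ differ in at most $g$ positions, then
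\begin{equation}\label{eq:group}
\Pr[\cA(S)\in O]\le e^{\eps g}\Pr[\cA(S')\in O]+\frac{e^{\eps g}-1}{\rho},
\end{equation}
because $\delta\sum_{i<g}e^{\eps i}\le\delta(e^{\eps g}-1)/\eps$.

The next two lemmas are standard. Their short proofs are in Appendix~\ref{app}.

\begin{lemma}[Subsampling \cite{KLNRS11,BBG18}]\label{lem:sub}
Let $\cM$ take multisets of size $n$, and suppose that replacing one element leaves its output distributions $(a,\eta)$-close, where $a\ge1$. Let $n'>n$ and $\gamma=n/n'$. The algorithm that runs $\cM$ on $n$ of its $n'$ inputs, chosen uniformly without replacement, has $(1+\gamma(a-1),\gamma\eta)$-close output distributions on inputs that differ in one position.
\end{lemma}

\begin{lemma}[Finite Classes \cite{MT07,KLNRS11}]\label{lem:finite}
A finite total class $\cH$ has a proper $(\eps,0)$-differentially private $(\alpha,\beta)$-accurate learner on $\lceil 4\ln(|\cH|/\beta)/(\alpha\eps)\rceil$ examples.
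\end{lemma}

\subsection{Additional Notations}

An \emph{interior point} of a multiset $S$ of integers is an integer $z$ with $\min S\le z\le\max S$. We identify $[b^\ell]$ with the strings of length $\ell$ over $[b]$, so that numerical and lexicographic order agree. The length of the longest common prefix of $x$ and $x'$ is $\lcp(x,x')$. The point mass at $z$ is $\mathsf P_z$.

We let $\ls x$ be the least number of applications of $\log$ that bring $x$ to at most $1$. This function is nondecreasing, and $\ls(2^x)=\ls x+1$ for $x>0$.

\section{Lower Bound for Private PAC Learning}\label{sec:lower}

In this section $\cH$ shatters a fixed tree of depth $d$, and $\cA$ is an $(\eps,\delta)$-differentially private $(\alpha,\beta)$-accurate learner for $\cH$ on $m$ examples. All we use about a hypothesis is which of the finitely many examples of the tree it gets right, so we may treat the output space of $\cA$ as finite. For an integer $k\ge1$, put
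\[
\Lambda_k=\exp\Bigl(\frac{8\alpha\eps m}k\Bigr),\qquad \eta_k=\frac{\Lambda_k-1}\rho .
\]

The following weak form of privacy is all that the argument needs.

\begin{definition}[Domination]
A family of distributions on a finite set is \emph{$(\Lambda,\eta)$-dominated} if there is a nonnegative measure $\mu$ of total mass at most $\Lambda$ such that $P(O)\le\mu(O)+\eta$ for every $P$ in the family and every event $O$. An algorithm with $k$ inputs is $(\Lambda,\eta)$-dominated if, whenever all inputs but one are fixed, the output distributions obtained by varying the remaining input form a $(\Lambda,\eta)$-dominated family.
\end{definition}

Domination is preserved by fixing an input and by applying a fixed function to each input. It is also preserved by applying a function to the output (push $\mu$ forward), and by taking a mixture of algorithms with weights that do not depend on the input (average the measures $\mu$).

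For $\cM:[N]^k\to[N]$, let $s(\cM)$ be the minimum, over all inputs, of the probability that $\cM$ returns an interior point.

\paragraph{Step 1: From Learners to Interior Points.}
The learner yields a dominated interior point algorithm with any desired number of inputs.

\begin{lemma}\label{lem:reduction}
Let $N\ge64$ be an integer with $N^2<d$. For every $k\ge1$ there is a $(\Lambda_k,\eta_k)$-dominated algorithm $\cM:[N]^k\to[N]$ with $s(\cM)\ge3/4$.
\end{lemma}

\paragraph{Step 2: Dominated Algorithms Cannot Find Interior Points.}
The next lemma is the induction of \cite{BNSV15}, stated for dominated algorithms.

\begin{lemma}\label{lem:tower}
Let $b\ge2$ be an integer, $N_1=b$ and $N_{j+1}=b^{N_j}$. Every $(\Lambda,\eta)$-dominated algorithm $\cM:[N_k]^k\to[N_k]$ satisfies $s(\cM)\le k(\Lambda/b+\eta)$.
\end{lemma}

A last lemma handles bounded $K$ and the dependence on $\beta$.

\begin{lemma}\label{lem:packing}
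Whether or not $\cA$ is private, $m\ge\frac1{12\alpha}\log\frac1\beta$. Under the privacy assumption,
\[
8\alpha\eps m\ge\min\Bigl\{\frac{\ln(1+\rho)}8,\ \max\Bigl\{\frac d{32},\ \frac16\ln\frac1\beta\Bigr\}\Bigr\}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
The last summand of $\mathsf F$ is $O(m)$ by the first part of Lemma~\ref{lem:packing}. If $K\le4$, then $K\log(1+\rho/K)\le4\log(1+\rho)$, and the second part of that lemma shows that the first summand is $O(m)$ as well. It therefore suffices to prove that
\begin{equation}\label{eq:explicit}
m\ge\frac K{80\alpha\eps}\ln\Bigl(1+\frac\rho K\Bigr)\qquad\text{whenever }K\ge5 .
\end{equation}
In this case $1\le\lambda<\infty$ and $K=\ls d-\ls\lambda$. Set
\[
k=\lfloor K/5\rfloor,\qquad b=2^{\lceil\lambda\rceil+k+4},
\]
so that $b\ge64$ and $b\ge4k+\rho$. Let $N_1,\dots,N_k$ be as in Lemma~\ref{lem:tower}.

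We first check that $N_k^2<d$. With $x=\max\{\lambda,k\}\ge1$ we have $\log(b^2)\le14x\le2^{2^{2^x}}$. Since $\ls k\le k-1$, it follows that
\[
\ls(b^2)\le\ls x+4\le\ls\lambda+k+3 .
\]
Also $N_j\ge b\ge2\log b$, so $N_{j+1}^2=2^{2N_j\log b}\le2^{N_j^2}$. Hence
\[
\ls(N_k^2)\le\ls(b^2)+k-1\le\ls\lambda+2k+2<\ls\lambda+K=\ls d ,
\]
and so $N_k^2<d$.

Lemmas~\ref{lem:reduction} and~\ref{lem:tower} now give
\[
\frac34\le\frac{k\Lambda_k}b+\frac{k(\Lambda_k-1)}\rho .
\]
If $\Lambda_k\le1+\rho/(4k)$, both terms on the right would be at most $1/4$. Therefore $\Lambda_k>1+\rho/(4k)\ge1+\rho/K$. Taking logarithms and using $k\ge K/10$ proves \eqref{eq:explicit}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}

We need two claims. The first turns privacy into domination.

\begin{claim}\label{cl:mixture}
Let $p=4\alpha/k$, and fix a distribution $Q$ on the examples of the tree. As $U$ ranges over all distributions on these examples, the laws of $\cA(S)$ for $S\sim((1-p)Q+pU)^m$ form a $(\Lambda_k,\eta_k)$-dominated family.
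\end{claim}

\begin{proof}
Generate $S$ by putting each position into a set $I$ independently with probability $p$, and then filling the positions in $I$ from $U$ and the others from $Q$. Obtain $S^\circ$ from $S$ by overwriting the positions in $I$ with one fixed example. The law of $(I,S^\circ)$ does not depend on $U$, so neither does the measure
\[
\mu(O)=\E\bigl[e^{\eps|I|}\,\one[\cA(S^\circ)\in O]\bigr].
\]
Its total mass is $\E e^{\eps|I|}=(1+p(e^\eps-1))^m\le e^{2\eps pm}=\Lambda_k$. Applying \eqref{eq:group} to $S$ and $S^\circ$ with $g=|I|$, and taking expectations, gives $\Pr[\cA(S)\in O]\le\mu(O)+\eta_k$.
\end{proof}

A \emph{random branch} goes left at the root and then follows $d-1$ independent fair coins. Let $z_0,z_1,\dots,z_{d-1}$ be its examples. Thus $z_0$ is fixed. For $i\ge1$, the first $i-1$ coins determine the instance of $z_i$, and coin $i$ chooses its label. For an interval $J\subseteq\{1,\dots,d-1\}$, let $U_J$ be the law of $z_i$ for a uniform $i\in J$, with the branch held fixed.

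\begin{claim}\label{cl:branch}
Fix a hypothesis $h$ and the coins with index below $\min J$. Over the remaining coins,
\[
\Pr\bigl[\err_{U_J}(h)\le\tfrac14\bigr]\le\min\bigl\{\tfrac12,\ e^{-|J|/8}\bigr\}.
\]
\end{claim}

\begin{proof}
The two possible labels of $z_i$ are distinct. So, given the earlier coins, at least one outcome of coin $i$ makes $h$ err on $z_i$. Designate such an outcome, say the left one if both qualify, and let $X_i$ indicate that it occurs. The variables $X_i$, $i\in J$, are independent fair bits, and $h$ makes at least $\sum_{i\in J}X_i$ errors. The two bounds follow from symmetry and from Hoeffding's inequality, respectively.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
For $y\in[N]$ define the block $J_y=\{yN+1,\dots,(y+1)N\}$. All blocks lie in $\{1,\dots,d-1\}$, as $N^2<d$. On input $(y_1,\dots,y_k)$, the algorithm $\cM$ does the following.
\begin{enumerate}
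\item Draw a random branch, and set $\cD=(1-4\alpha)\mathsf P_{z_0}+\frac{4\alpha}k\sum_{i=1}^kU_{J_{y_i}}$.
\item Draw $S\sim\cD^m$ and compute $h=\cA(S)$.
\item Return the largest $y\in[N]$ with $\err_{U_{J_y}}(h)\le1/4$, or $0$ if there is none.
\end{enumerate}

\emph{Domination.} Fix the branch and all inputs except $y_i$. Varying $y_i$ changes only one component of $\cD$, of weight $4\alpha/k$, and the last step applies a fixed function to $h$. By Claim~\ref{cl:mixture}, the algorithm with a fixed branch is $(\Lambda_k,\eta_k)$-dominated. So is the mixture $\cM$.

\emph{Success.} The distribution $\cD$ is supported on one branch, so it is realizable. With probability at least $7/8$ we thus have $\err_\cD(h)\le\alpha$. In that event the average of $\err_{U_{J_{y_i}}}(h)$ over $i$ is at most $1/4$, and so the output is at least $\min_iy_i$.

Now let $y>\max_iy_i$. The distribution $\cD$ is determined by the coins with index below $\min J_y$. Conditionally on those coins and on $h$, the other coins are therefore still independent and fair. By Claim~\ref{cl:branch} and a union bound, the output exceeds $\max_iy_i$ with probability at most $Ne^{-N/8}\le1/8$. Hence $s(\cM)\ge3/4$.
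\end{proof}

\subsection{Proof of Lemma~\ref{lem:tower}}

\begin{proof}
If $P_0,\dots,P_{b-1}$ belong to a $(\Lambda,\eta)$-dominated family and $O_0,\dots,O_{b-1}$ are disjoint events, then
\begin{equation}\label{eq:guess}
\frac1b\sum_{a\in[b]}P_a(O_a)\le\frac\Lambda b+\eta .
\end{equation}
We argue by induction on $k$. For $k=1$ the only interior point is the input itself, so \eqref{eq:guess} gives the statement.

Let $\cM:[N_{k+1}]^{k+1}\to[N_{k+1}]$ be $(\Lambda,\eta)$-dominated. View the elements of $[N_{k+1}]$ as strings of $N_k$ digits in base $b$. For such a string $\sigma$ and $y\in[N_k]$, let $\sigma^{(y)}$ consist of the first $y$ digits of $\sigma$, followed by zeros. Define $\cM':[N_k]^k\to[N_k]$ as follows. On input $(y_1,\dots,y_k)$, draw $\sigma$ uniformly, compute
\[
u=\cM\bigl(\sigma^{(y_1)},\dots,\sigma^{(y_k)},\sigma\bigr),
\]
and return $\min\{\lcp(u,\sigma),N_k-1\}$. By the closure properties of domination, $\cM'$ is $(\Lambda,\eta)$-dominated.

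Fix an input of $\cM'$, with minimum $y^-$ and maximum $y^+\le N_k-1$. All $k+1$ strings passed to $\cM$ begin with the first $y^-$ digits of $\sigma$, and hence so does each of their interior points. Thus the output of $\cM'$ is at least $y^-$ with probability at least $s(\cM)$.

The output can exceed $y^+$ only if $u$ and $\sigma$ agree in digit $y^++1$. Condition on all the other digits of $\sigma$. This fixes the first $k$ inputs of $\cM$, while digit $y^++1$ of its last input remains uniform. By \eqref{eq:guess}, the two digits agree with probability at most $\Lambda/b+\eta$.

We conclude that $s(\cM')\ge s(\cM)-(\Lambda/b+\eta)$. The induction hypothesis, applied to $\cM'$, finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:packing}}

\begin{proof}
Let $z'$ and $z''$ be the two possible values of $z_1$. They have the same instance and different labels. Put
\[
\cD'=(1-4\alpha)\mathsf P_{z_0}+4\alpha\mathsf P_{z'},\qquad
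\cD''=(1-4\alpha)\mathsf P_{z_0}+4\alpha\mathsf P_{z''}.
\]
Both distributions are realizable. Under each of them, the sample consists only of copies of $z_0$ with probability at least $(1-4\alpha)^m\ge2^{-8\alpha m}$. On that sample, one of $z',z''$ is misclassified with probability at least $1/2$. Hence $\beta\ge2^{-8\alpha m-1}$, which gives $8\alpha m\ge\log\frac1\beta-1\ge\frac23\log\frac1\beta$. This is the first assertion.

For the second, note that $8\alpha\eps m=\ln\Lambda_1$. If $\eta_1>1/8$, then $\Lambda_1>1+\rho/8\ge(1+\rho)^{1/8}$ and we are done. So assume that $\eta_1\le1/8$.

Let $J=\{1,\dots,d-1\}$, and let $\mu$ be the measure given by Claim~\ref{cl:mixture} for $k=1$ and $Q=\mathsf P_{z_0}$. For each branch, accuracy on $(1-4\alpha)\mathsf P_{z_0}+4\alpha U_J$ implies
\[
\mu\bigl(\{h:\err_{U_J}(h)\le\tfrac14\}\bigr)\ge\tfrac78-\eta_1\ge\tfrac34 .
\]
Averaging over the branch and applying Claim~\ref{cl:branch} to each $h$, we get $\Lambda_1\min\{\frac12,e^{-(d-1)/8}\}\ge\frac34$. Thus $\Lambda_1\ge3/2$, and $\Lambda_1^2\ge\frac32\cdot\frac34e^{(d-1)/8}\ge e^{d/16}$. That is, $\ln\Lambda_1\ge d/32$.

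Finally, couple $S'\sim(\cD')^m$ and $S''\sim(\cD'')^m$ so that they differ in $g\sim\mathrm{Bin}(m,4\alpha)$ positions. Let $O$ be the set of hypotheses that are right on $z'$. Accuracy gives $\Pr[\cA(S')\in O]\ge7/8$ and $\Pr[\cA(S'')\in O]\le\beta$. By \eqref{eq:group} and the Cauchy--Schwarz inequality,
\[
\tfrac78\le\E\bigl[e^{\eps g}\,\one[\cA(S'')\in O]\bigr]+\eta_1\le\sqrt{\beta\,\E e^{2\eps g}}+\tfrac18 .
\]
As $e^{2\eps}-1\le8\eps$, we have $\E e^{2\eps g}\le e^{32\alpha\eps m}=\Lambda_1^4$. So $\Lambda_1^4\ge9/(16\beta)$. Together with $\Lambda_1\ge3/2$, this yields $\Lambda_1^6\ge1/\beta$.
\end{proof}

\section{Optimal Algorithms for Interior Points and Thresholds}\label{sec:upper}

\paragraph{Notation.}
Fix an integer $t\ge1$. For multisets $R$ and $R'$, write $R\lhd R'$ if $R'$ either equals $R$ or is obtained from it by inserting one element.

Let $R$ be a multiset of $\ell$-bit strings. The \emph{weight} $w_R(v)$ of a binary string $v$ is the number of elements of $R$ that begin with $v$, counted with multiplicity. Put
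\[
\Gamma(R)=\max_{|v|<\ell}\min\{w_R(v0),w_R(v1)\}.
\]
If the elements of $R$ are $x_1\le\dots\le x_r$ with $r>4t$, define the multiset
\[
\Phi(R)=\{\lcp(x_i,x_{i+4t}):1\le i\le r-4t\}.
\]

\subsection{Sliding Windows}

\begin{lemma}\label{lem:window}
Let $R$ be a multiset of more than $4t$ strings of length $\ell$.
\begin{enumerate}
\item[(i)] If $R\lhd R'$, then $\Phi(R)\lhd\Phi(R')$.
\item[(ii)] Suppose that $\Gamma(R)<2t$. Let $y$ be an interior point of $\Phi(R)$, and let $s=\min\{y+1,\ell\}$. Then exactly one string $v$ of length $s$ has $w_R(v)\ge2t$. If $s<\ell$, some element of $R$ does not begin with $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The elements with a given prefix are consecutive in sorted order. Hence, for $0\le y\le\ell$,
\begin{equation}\label{eq:tails}
\bigl|\{y'\in\Phi(R):y'\ge y\}\bigr|=\sum_{|u|=y}\max\{0,\ w_R(u)-4t\}.
\end{equation}

(i) Inserting a string $x$ increases the right side of \eqref{eq:tails} by one if the length-$y$ prefix of $x$ has weight at least $4t$ in $R$, and otherwise leaves it unchanged. Weights do not increase when a prefix is extended, so the increase occurs exactly for $y$ in some initial segment $\{0,\dots,y_0\}$. The counts in \eqref{eq:tails} determine the multiset. Therefore the effect on $\Phi(R)$ is to insert $y_0$.

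(ii) Since $y\le\max\Phi(R)$, equation \eqref{eq:tails} provides a string $u$ of length $y$ and weight above $4t$. If $y=\ell$, take $v=u$. Otherwise take the heavier of $u0$ and $u1$. In both cases $|v|=s$ and $w_R(v)\ge2t$.

If two different strings of length $s$ had weight at least $2t$, their longest common prefix would witness $\Gamma(R)\ge2t$. So $v$ is unique. Finally, if $s<\ell$, then $s=y+1>\min\Phi(R)$. Two elements of $R$ then differ within their first $s$ bits, and they cannot both begin with $v$.
\end{proof}

\subsection{The Algorithm}

The algorithm $\cM_{k,t}$ has integer parameters $k,t\ge1$. Let
\[
n=9(k+1)t,\qquad \ell_0=d,\qquad \ell_{j+1}=\lfloor\log\ell_j\rfloor+1 ,
\]
so that every number in $\{0,\dots,\ell_j\}$ can be written with $\ell_{j+1}$ bits. Let $\nu$ be the distribution on $\{-t,\dots,t\}$ with $\nu(i)$ proportional to $2^{-|i|}$. Adjacent values have probabilities within a factor of $2$, and each endpoint has probability at most $2^{-t}$.

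\medskip
\noindent\textbf{Input:} a multiset $S_0$ of $n-1$ or $n$ strings of length $d$.
\begin{enumerate}
\item \textbf{Noise.} For $0\le j<k$, independently draw
\[
G_j\sim3t+1+\nu\qquad\text{and}\qquad\theta_j\sim t+1+\nu .
\]
Thus $1\le\theta_j\le2t+1\le G_j\le4t+1$.

\item \textbf{Descent.} For $j=0,\dots,k-1$, obtain $R_j$ by deleting the $G_j$ smallest elements of $S_j$. Let $S_{j+1}=\Phi(R_j)$, viewed as a multiset of $\ell_{j+1}$-bit strings. At the end, put $R_k=S_k$.

\item \textbf{Selection.} A \emph{candidate} is a pair $(j,z)$ with $0\le j\le k$ and $z\in\{0,1\}^{\ell_j}$. For $j<k$ define
\[
f_j(0\cdots0)=0,\qquad f_j(v10\cdots0)=\min\{w_{R_j}(v0),w_{R_j}(v1)\}\quad(|v|<\ell_j).
\]
For the last level define
\[
f_k(z)=\min\bigl\{|\{x\in R_k:x\le z\}|,\ |\{x\in R_k:x\ge z\}|\bigr\}.
\]
The \emph{score} of a candidate is
\[
q(j,z)=\min\bigl\{f_j(z),\ 2t-\Gamma(R_0),\ \dots,\ 2t-\Gamma(R_{j-1})\bigr\}.
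\]
Among the candidates of positive score, choose $(J,z_J)$ with probability proportional to $2^{q(J,z_J)}$.

\item \textbf{Ascent.} For $j=J-1,\dots,0$, let $v_j$ be the unique string of length $\min\{z_{j+1}+1,\ell_j\}$ with $w_{R_j}(v_j)\ge2t$. Let $a_j$ and $b_j$ be the smallest and the largest $\ell_j$-bit strings that begin with $v_j$. Set
\[
z_j=\begin{cases}a_j&\text{if }|\{x\in S_j:x\le a_j\}|\ge\theta_j,\\ b_j&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\noindent\textbf{Output:} $z_0$.

\begin{proposition}\label{prop:alg}
The algorithm $\cM_{k,t}$ is well defined and always returns an interior point of $S_0$. If $S_0\lhd S_0'$ are inputs of sizes $n-1$ and $n$, then the two output distributions are $(24,\eta)$-close, where
\[
\eta=(2W+2)\,2^{-t},\qquad W=kn+2^{\ell_k}.
\]
\end{proposition}

We first derive Theorem~\ref{thm:ip} from the proposition.

\subsection{Proof of Theorem~\ref{thm:ip}}

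\begin{proof}
Take $k=K+1$ and $t=\lceil10\lambda+4\log K+16\rceil$.

We claim that $\ell_k\le4\lambda$. Let $d_0=d$ and $d_{j+1}=\max\{1,\log d_j\}$. By induction $\ell_j\le4d_j$, since $\ell_{j+1}\le\log(4d_j)+1\le4d_{j+1}$. Moreover, $\ls d_k=\max\{0,\ls d-k\}$ is either zero or smaller than $\ls\lambda$. In both cases $d_k\le\lambda$, which proves the claim.

It follows that $W\le54K^2t+2^{4\lambda}$. Using $t\le2^{t/2}$, we get
\[
\eta\le2^8K^2t\,2^{4\lambda}\,2^{-t}\le2^{8+2\log K+4\lambda-t/2}\le2^{-\lambda}=\delta/\eps .
\]

Two multisets of size $n$ that differ by a replacement have a common submultiset of size $n-1$. By two applications of Proposition~\ref{prop:alg}, the output distributions on them are $(576,25\eta)$-close. Now apply Lemma~\ref{lem:sub} with $n'=\lceil576n/\eps\rceil$. On neighboring inputs, the resulting algorithm has $(1+\eps,\eps\eta)$-close output distributions, so it is $(\eps,\delta)$-differentially private. It always succeeds, because an interior point of a subsample is an interior point of the whole input. Its number of inputs is $n'=O(K(\lambda+\log K)/\eps)$.
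\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg}}

\begin{proof}
\textbf{Utility.} Each level of the descent reduces the size of the multiset by $G_j+4t\le9t$. So the descent is well defined, and $|R_k|\ge9t-1\ge2t$. In particular, a median $z$ of $R_k$ has $f_k(z)\ge t$.

Let $j$ be the first level with $\max f_j\ge t$. For $i<j$ we have $\Gamma(R_i)=\max f_i<t$. Hence
\begin{equation}\label{eq:maxscore}
\text{some candidate has score at least }t,
\end{equation}
and the selection is well defined.

The chosen candidate has positive score. Thus $\Gamma(R_j)<2t$ for all $j<J$. Also $f_J(z_J)>0$, which makes $z_J$ an interior point of $R_J$, and so of $S_J$.

Suppose that $j<J$ and that $z_{j+1}$ is an interior point of $S_{j+1}=\Phi(R_j)$. By Lemma~\ref{lem:window}(ii), the string $v_j$ exists and is unique. Pick $x\in R_j$ with $a_j\le x\le b_j$. We check that $z_j$ is an interior point of $S_j$.
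\begin{itemize}
\item If $|v_j|=\ell_j$, then $z_j=x$.
\item If $|v_j|<\ell_j$ and at least $\theta_j\ge1$ elements of $S_j$ are at most $a_j$, then $\min S_j\le a_j=z_j\le x$.
\item Otherwise, $|v_j|<\ell_j$ and fewer than $\theta_j\le G_j$ elements of $S_j$ are at most $a_j$. All of them were deleted, so every element of $R_j$ exceeds $a_j$. By Lemma~\ref{lem:window}(ii), some $x'\in R_j$ does not begin with $v_j$. Hence $x\le b_j=z_j<x'$.
\end{itemize}
By downward induction, $z_0$ is an interior point of $S_0$.

\medskip\noindent\textbf{Privacy.} We may assume $2W\le2^t$, since otherwise $\eta>1$. A \emph{run} is a triple $(G,c,\theta)$, where $G=(G_j)$, $\theta=(\theta_j)$ and $c$ is the chosen candidate. Given the input, a run determines the output and has probability $\Pr[G]\cdot\Pr[c\mid G]\cdot\Pr[\theta]$. Primes will refer to the input $S_0'$.

We construct a partial matching between the runs on $S_0$ and the runs on $S_0'$ with three properties: matched runs have the same output; their probabilities are within a factor of $24$; and on each side, the unmatched runs have total probability at most $\eta$. These properties imply $(24,\eta)$-closeness.

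\emph{Matching the descents.} Call the $2t+1$ smallest elements of $S_j$ the \emph{slice} at level $j$. Deleting equally many smallest elements from two multisets preserves $\lhd$, and by Lemma~\ref{lem:window}(i) so does $\Phi$. Thus, if both descents use the same vector $G$, then $S_j\lhd S_j'$ and $R_j\lhd R_j'$ at all levels. Let $\tau(G)$ be the first level $j<k$ at which the slices of these two descents differ, or $\infty$ if there is none. Whether $\tau(G)=j$ depends only on $G_0,\dots,G_{j-1}$.

If $\tau=\tau(G)=\infty$, match $G$ with $G'=G$. Otherwise obtain $G'$ from $G$ by adding one to coordinate $\tau$, leaving $G$ unmatched if $G_\tau=4t+1$. We have $\tau(G')=\tau(G)$, so this map is injective. The vectors $G'$ that it misses are exactly those with $\tau(G')<\infty$ and $G'_{\tau(G')}=2t+1$. Since $G_j$ is independent of the event $\tau=j$, the unmatched vectors have probability at most $2^{-t}$ on each side. Matched vectors have probabilities within a factor of $2$.

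Now run the descent on $S_0$ with $G$, and on $S_0'$ with the matched vector $G'$. If $\tau<\infty$, the slices at level $\tau$ differ. So the sorted list of $S_\tau'$ arises from that of $S_\tau$ by an insertion in one of the first $2t+1\le G_\tau$ positions. Deleting $G_\tau$ elements from $S_\tau$ and $G_\tau+1$ elements from $S_\tau'$ therefore gives $R_\tau=R_\tau'$, and from there on the two descents coincide. In all cases,
\begin{equation}\label{eq:sync}
S_j\lhd S_j'\text{ and }R_j\lhd R_j'\text{ for all }j,\quad\text{and the slices agree at every level }j<k,\ j\ne\tau .
\end{equation}

\emph{Matching the selections.} Fix matched vectors $G,G'$. By \eqref{eq:sync}, each $f_j(z)$ and each $\Gamma(R_j)$ changes by at most one. So the scores, which are integers, satisfy $|q(c)-q'(c)|\le1$.

Let $C$ and $C'$ be the two sets of candidates of positive score. For $j<k$, fewer than $n$ strings $v$ have both $w_{R_j}(v0)>0$ and $w_{R_j}(v1)>0$, since they are the branching vertices of a binary tree with at most $n$ leaves. Hence $|C|,|C'|\le W$. The normalizing sums $Z=\sum_{c\in C}2^{q(c)}$ and $Z'=\sum_{c\in C'}2^{q'(c)}$ are at least $2^t$, by \eqref{eq:maxscore}.

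Match each $c\in C\cap C'$ with itself. A candidate in $C'\setminus C$ has $q'(c)=1$. So these candidates have total probability at most $2W2^{-t}$, and $Z'\le2Z+2W\le3Z$. For $c\in C\cap C'$ it follows that
\[
\frac{2^{q(c)}}Z\le6\cdot\frac{2^{q'(c)}}{Z'} .
\]
The same statements hold with the two inputs exchanged.

\emph{Matching the ascents.} Fix also $c=(J,z_J)\in C\cap C'$. Then $\Gamma(R_j),\Gamma(R_j')<2t$ for all $j<J$. Suppose that the two ascents reach level $j$ with $z_{j+1}=z_{j+1}'$. Since $w_{R_j'}(v_j)\ge w_{R_j}(v_j)\ge2t$, uniqueness gives $v_j'=v_j$. Hence $a_j'=a_j$ and $b_j'=b_j$.

For every $j\ne\tau$ put $\theta_j'=\theta_j$. As $\theta_j\le2t+1$, the test at level $j$ depends on $S_j$ only through its slice. By \eqref{eq:sync}, agreement of the two ascents is therefore preserved at all levels $j\ne\tau$. If $\tau\ge J$, we simply take $\theta'=\theta$. If $\tau<J$, put
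\[
\theta_\tau'=\theta_\tau+\Delta,\qquad
\Delta=|\{x\in S_\tau':x\le a_\tau\}|-|\{x\in S_\tau:x\le a_\tau\}|\in\{0,1\},
\]
leaving $\theta$ unmatched if this value is out of range. The tests at level $\tau$ then agree as well, and so $z_0=z_0'$.

Given $G$ and $c$, the number $\Delta$ depends only on the coordinates $\theta_j$ with $j>\tau$, which are left unchanged. So the map $\theta\mapsto\theta'$ is injective, changes probabilities by a factor of at most $2$, and leaves probability at most $2^{-t}$ unmatched on each side.

Altogether, matched runs have equal outputs and probabilities within a factor of $2\cdot6\cdot2=24$. On each side, the unmatched probability is at most $2^{-t}+2W2^{-t}+2^{-t}=\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
By Lemma~\ref{lem:finite}, $O\bigl((d+\log\frac1\beta)/(\alpha\eps)\bigr)$ examples always suffice. It remains to treat the case in which the second term attains the minimum in $\mathsf F$. In particular, we may assume $\delta>0$.

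We use a reduction of \cite{BNSV15}. Let $\cM$ be an $(\eps,\delta)$-differentially private algorithm on multisets of $n$ points of $[2^d]$ that always returns an interior point. Take
\[
m=\Bigl\lceil\frac1\alpha\max\Bigl\{2n,\ 8\ln\frac1\beta\Bigr\}\Bigr\rceil
\]
examples. Replace each example $(x,y)$ by the number $xy$, run $\cM$ on the $n$ largest of these numbers to obtain $u$, and return $h_u$.

If two samples differ in one example, both multisets passed to $\cM$ contain the $n-1$ largest of the numbers coming from the shared examples. They thus differ by at most one replacement, and the learner is private.

Let $h_{u^*}$ be the target. All the numbers $xy$ are at most $u^*$. So $u\le u^*$, and the error of $h_u$ is $\Pr[u<x\le u^*]$. Let $u_0$ be the least nonnegative integer with $\Pr[u_0<x\le u^*]\le\alpha$. The learner succeeds if $u\ge u_0$, which is automatic when $u_0=0$. Otherwise $\Pr[u_0\le x\le u^*]>\alpha$. By the Chernoff bound, at least $\alpha m/2\ge n$ examples fall in $[u_0,u^*]$, except with probability $e^{-\alpha m/8}\le\beta$. All inputs of $\cM$ are then at least $u_0$, and so is $u$.

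Thus $O\bigl((n+\log\frac1\beta)/\alpha\bigr)$ examples suffice. It remains to choose $\cM$.
\begin{itemize}
\item If $\rho\ge K^2$, use the algorithm of Theorem~\ref{thm:ip}, which does not depend on the order of its inputs. Here $\log(K\rho)\le3\log(1+\rho/K)$, so $m=O(\mathsf F)$.
\item If $\rho\le K$, let $\cM$ return a uniformly random one of $n=\lceil1/\delta\rceil$ inputs. This is $(0,\delta)$-differentially private. Moreover $\eps n\le2\rho\le2K\log(1+\rho/K)$, so again $m=O(\mathsf F)$.
\item If $K<\rho<K^2$, use Theorem~\ref{thm:ip}. Here $\log(K\rho)\le3\log K$ and $\log(1+\rho/K)\ge1$, so $m=O(\mathsf F\log K)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
The assumption on $\delta$ says that $\rho\ge m^2$. The first part of Lemma~\ref{lem:packing} gives $m\ge2$, so $\delta\le\eps/2$ and our theorems apply. If $K\le4$, then $\mathsf F=\Theta(\min\{d,K\lambda\})$, and the factor $\log K$ in Theorem~\ref{thm:upper} is bounded. Both assertions follow in this case.

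If $K\ge5$, then \eqref{eq:explicit} gives $m\ge10^5K\ln(1+\rho/K)$. Were $\rho\le K$, this would imply $m\ge10^5\rho\ln2>m^2$, which is impossible. So $\rho>K$. The same inequality then gives $m\ge K$, and hence $\rho\ge K^2$. Consequently $\ln(1+\rho/K)\ge\frac12\ln\rho$, and $m=\Omega(K\lambda)$. Theorem~\ref{thm:upper} gives the upper bound $O(\min\{d,K\lambda\})$.

For items (i) and (ii), write $L=\ls d$. In (i) we have $\lambda=2\log m$, and in (ii) we have $\lambda=\Theta_p(m^{1-1/p})$. For the lower bounds we may assume that $m$ is at most a fixed power of $L$. Then $K\ge L/2\ge5$ for large $d$, so $m\ge L/2$ and $m=\Omega(L\lambda)$ by the previous paragraph. This gives $m=\Omega(L\log L)$ in (i) and $m=\Omega_p(L^p)$ in (ii).

Conversely, take $m=\lceil CL\log L\rceil$ in (i) and $m=\lceil C_pL^p\rceil$ in (ii). Then $\rho\ge m^2\ge K^2$, so the learner of Theorem~\ref{thm:upper} for $\delta=\delta(m)$ needs $O(L\lambda)$ examples. This is at most $m$ when $C$ and $C_p$ are large enough, and surplus examples can be ignored.
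\end{proof}

\appendix

\section{Additional Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:sub}}

\begin{proof}
Fix an event and two inputs that differ in position $i$. Let $p_0$ be the probability of the event given that position $i$ is not sampled; it is the same for both inputs. Let $p_1$ and $p_1'$ be its probabilities given that position $i$ is sampled. The unconditional probabilities are $P=(1-\gamma)p_0+\gamma p_1$ and $P'=(1-\gamma)p_0+\gamma p_1'$.

By assumption, $p_1\le ap_1'+\eta$. Exchanging $i$ for a uniformly random unsampled position shows that also $p_1\le ap_0+\eta$. Hence
\[
p_1\le a\min\{p_0,p_1'\}+\eta\le p_1'+(a-1)P'+\eta ,
\]
and so $P\le(1+\gamma(a-1))P'+\gamma\eta$. The reverse inequality is symmetric.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:finite}}

\begin{proof}
Give each $h\in\cH$ the weight $e^{-\eps r(h)/2}$, where $r(h)$ is its number of errors on the sample, and draw $h$ with probability proportional to its weight. Changing one example changes each weight, and also their sum, by a factor of at most $e^{\eps/2}$. The learner is therefore $(\eps,0)$-differentially private.

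Under a realizable distribution, some hypothesis almost surely has weight $1$. So the probability of drawing $h$ is at most its expected weight. If $\err_\cD(h)>\alpha$, this is at most $(1-\alpha(1-e^{-\eps/2}))^m\le e^{-\alpha\eps m/4}$. A union bound shows that the failure probability is at most $|\cH|e^{-\alpha\eps m/4}\le\beta$.
\end{proof}

\end{document}
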